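# The Critical Stepsize Exponent of a Stochastic Subgradient Method for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single time-scale subgradient method for mean–semideviation risk compares each sampled loss with a running estimate of the mean loss. We ask how fast the stepsizes $\tau_k$ must decrease for the noise in this estimate to be harmless. Without risk aversion, the Robbins–Monro condition $\sum\tau_k^2<\infty$ suffices. We show that at every positive level of robustness the critical condition is $\sum\tau_k^{3/2}<\infty$. For regular stepsizes violating it, we construct a problem with three data points and smooth losses on which the method has non-stationary accumulation points. When it holds, we prove that all accumulation points are stationary for weakly convex losses and almost every starting point, provided that an arbitrarily small continuous noise is added to the observations of the mean. No Sard-type assumption is used. The first proof builds a ratchet driven by the estimation noise. The second limits the power of any such mechanism by an entropy inequality.

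## 1 Introduction

A predictor $x$ can be protected against changes in the law of the data $D$ by minimizing the mean–semideviation risk of its loss:

$$
\min_{x\in X}F(x)=f(x,h(x)),\qquad h(x)=\mathbb E[\ell(x,D)],\qquad f(x,u)=h(x)+\varkappa\,\mathbb E\big[(\ell(x,D)-u)_+\big]. \tag{1}
$$

Here $\varkappa\in[0,1]$ is the level of robustness. The objective is a worst-case expectation over reweightings of the data:

$$
F(x)=\max_{0\le\chi(\cdot)\le1}\mathbb E\big[\big(1+\varkappa(\chi(D)-\mathbb E\chi(D))\big)\ell(x,D)\big]. \tag{2}
$$

Gürbüzbalaban, Ruszczyński and Zhu (2020) proposed the *single time-scale* (STS) method for (1). It updates a point $x^k$, an averaged subgradient $z^k$, and an estimate $u^k$ of $h(x^k)$ with one stepsize sequence. Their theorem asserts that, if $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, then almost surely $F(x^k)$ converges and all accumulation points are stationary.

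The differential inclusion technique behind that theorem needs a Sard-type condition: the stationary values must contain no interval (Duchi and Ruan, 2018; Davis et al., 2020; Ruszczyński, 2020). The theorem in the cited version does not list this condition, which can fail for functions with Lipschitz gradients. For such functions, however, one expects it to be unnecessary. Stochastic gradient methods do not need it (Bertsekas and Tsitsiklis, 2000), and neither does the single time-scale method for smooth compositions (Ghadimi et al., 2020).

Two earlier works are closest to ours. Zhu et al. (2023) studied (1) for weakly convex losses, using a simplified method without subgradient averaging. Their descent estimate has an error of order $\tau^{3/2}$ per step, and it yields a rate for a randomly chosen iterate. It does not cover STS, and it does not show whether this error really occurs. Ríos-Zertuche (2020), building on Whitney (1935), constructed a deterministic subgradient sequence with non-stationary accumulation points. His objective is non-smooth and path-differentiable, and it is built around one prescribed sequence of iterates.

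**The noise in the threshold.** We ask whether the noise in $u^k$ can by itself prevent convergence, and which stepsizes rule this out. A heuristic suggests the answer. In the time scale $t_k=\sum_{j<k}\tau_j$, the error $u^k-h(x^k)$ has size $\sqrt{\tau_k}$ and renews itself in unit time. If $f$ is smooth, the work done on $x^k$ is quadratic in this error, and totals $\sum\tau_k^2$. If some data have a loss equal to the mean, then $f(x,\cdot)$ has a kink. The work can then be linear in the error, and total $\sum\tau_k^{3/2}$.

**Contributions.** We prove that this is the right quantity.

Theorem 4 establishes convergence for weakly convex losses when $\sum\tau_k^{3/2}<\infty$, without a Sard-type condition. It holds for almost every starting point when an arbitrarily small continuous noise is added to the observations of $h$. Under $\sum\tau_k^{4/3}<\infty$, neither proviso is needed. The main observation is that an iteration nearly preserves volume, so the state retains little information about the latest sample. We turn this into a correlation bound in the manner of Russo and Zou (2016) and Xu and Raginsky (2017).

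Theorem 7 shows that the exponent $3/2$ is sharp, for every $\varkappa>0$ and all parameters of the method. The failure occurs with smooth losses and ordinary sampling, from an open set of starting points, with probability arbitrarily close to one. On the same losses, the risk-neutral method has only stationary accumulation points. In particular, the convergence theorem quoted above needs an additional hypothesis. The construction combines a Whitney-type function with the flashing ratchet of statistical physics (see Reimann, 2002).

## 2 The single time-scale method and the sampling model

We work under the following assumptions.

- **(A1)** The set $X\subset\mathbb R^n$ is convex and compact, with nonempty interior.
- **(A2)** For $x,y$ in an open convex neighborhood of $X$, the loss $\ell(x,D)$ and a subgradient selection $g(x,D)$ are jointly measurable and bounded, and
$$\ell(y,D)\ge\ell(x,D)+\langle g(x,D),y-x\rangle-\tfrac\rho2\|y-x\|^2 .$$
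- **(A3)** The stepsizes are deterministic, positive and nonincreasing, with $\tau_0\max(1,a,b)<1$, $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$.
- **(A4)** All components of the samples $\omega^k=(D_1^k,D_2^k,\zeta^k)$, $k\ge1$, are independent. The variables $D_1^k,D_2^k$ have the law of $D$, and $\zeta^k$ is uniform on $[-1,1]$.

The method has parameters $a,b,c>0$ and $\sigma\ge0$. Its state is $S^k=(x^k,z^k,u^k)\in X\times\mathbb R^n\times\mathbb R$. Put $d(x,z)=\mathrm{Proj}_X(x-z/c)-x$ and $d^k=d(x^k,z^k)$. One iteration is

$$
\begin{aligned}
x^{k+1}&=x^k+\tau_kd^k,\\
z^{k+1}&=z^k+a\tau_k(\tilde G^{k+1}-z^k),\\
u^{k+1}&=u^k+\tau_k\langle\tilde J^{k+1},d^k\rangle+b\tau_k(\tilde h^{k+1}-u^k),
\end{aligned}\tag{3}
$$

with the estimates

$$
\begin{aligned}
\tilde J^{k+1}&=g(x^{k+1},D_2^{k+1}),\qquad \tilde h^{k+1}=\ell(x^{k+1},D_1^{k+1})+\sigma\zeta^{k+1},\\
\tilde G^{k+1}&=g(x^{k+1},D_1^{k+1})+\varkappa\,\mathbb 1\{\ell(x^{k+1},D_1^{k+1})\ge u^k\}\big(g(x^{k+1},D_1^{k+1})-\tilde J^{k+1}\big).
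\end{aligned}
$$

For every $\sigma\ge0$, these estimates meet the requirements of Gürbüzbalaban et al. (2020), with zero bias.

## 3 Convergence analysis

By (2), $F$ is $\rho$-weakly convex. A point $x\in X$ is *stationary* if $0\in\partial F(x)+N_X(x)$. This implies stationarity as defined by Gürbüzbalaban et al. (2020), and the two notions agree for smooth losses.

We allow $S^0$ to be random, bounded, and independent of the samples. Let $\mathcal F_k$ be generated by $S^0,\omega^1,\dots,\omega^k$. The updates of $z^k$ and $u^k$ are convex combinations with bounded terms, so the states stay in a fixed bounded set. The letter $C$ denotes deterministic constants. The symbol $r_k$ denotes any random sequence with $\sum|r_k|\le C$.

In the following definitions, $D$ is an extra independent data point, and a bar denotes the expectation $\mathbb E_D$ over it:

$$
\begin{gathered}
\phi_k=\ell(x^{k+1},D)-u^k,\qquad \chi_k=\mathbb 1\{\phi_k\ge0\},\qquad v_k=\langle g(x^{k+1},D),d^k\rangle,\\
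e_k=u^k-h(x^{k+1}),\qquad w_k=v_k-\bar v_k+be_k .
\end{gathered}
$$

For fixed $D$, all these quantities are functions of $S^k$. The noise in the threshold is the bounded martingale difference

$$
\xi_{k+1}=\langle\tilde J^{k+1},d^k\rangle-\bar v_k+b\big(\tilde h^{k+1}-h(x^{k+1})\big).
$$

We need three lemmas.

**Lemma 1.** *Uniformly in $D$,*

$$
h(x^{k+2})-h(x^{k+1})=\tau_k\bar v_k+r_k,\qquad \phi_{k+1}-\phi_k=\tau_k(w_k-\xi_{k+1})+r_k, \tag{4}
$$

$$
\sum\tau_k^\alpha|w_{k+1}-w_k|\le C\Big(1+\sum\tau_k^{1+\alpha}\Big)\quad\text{for }\alpha>0. \tag{5}
$$

*Moreover, $e_k\to0$ a.s., and $\sum\tau_k\mathbb E|e_k|\le C(1+\sum\tau_k^{3/2})$.*

**Proof.** The map $d(\cdot,\cdot)$ is Lipschitz, so $\|d^{k+1}-d^k\|\le C\tau_k$. Applying (A2) at $x^{k+1}$ and at $x^{k+2}$ gives

$$
v_k-C\tau_k\le\frac{\ell(x^{k+2},D)-\ell(x^{k+1},D)}{\tau_{k+1}}\le v_{k+1}+C\tau_k .
$$

Hence $|v_{k+1}-v_k|\le v_{k+1}-v_k+C\tau_k$. Since $v_k$ is bounded and $\tau_k$ is monotone, summation by parts proves (5) with $v$ in place of $w$. As $|e_{k+1}-e_k|\le C\tau_k$, (5) follows.

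The case $\alpha=1$ and the last display give $\ell(x^{k+2},D)-\ell(x^{k+1},D)=\tau_kv_k+r_k$. Also, $u^{k+1}-u^k=\tau_k(\bar v_k-be_k+\xi_{k+1})$. These identities imply (4) and

$$
e_{k+1}=(1-b\tau_k)e_k+\tau_k\xi_{k+1}+r_k .
$$

The series $\sum(\tau_k\xi_{k+1}+r_k)$ converges a.s., so $e_k\to0$.

Define $m_0=0$ and $m_{k+1}=(1-b\tau_k)m_k+\tau_k\xi_{k+1}$. Subtracting the recursions gives $\sum\tau_k|e_k-m_k|\le C$. The numbers $\beta_k=(\mathbb Em_k^2+\tau_k)^{1/2}$ satisfy $\beta_{k+1}^2\le(1-b\tau_k)\beta_k^2+C\tau_k^2$. Since $\beta_k\ge\sqrt{\tau_k}$, concavity of the square root yields

$$\beta_{k+1}\le(1-b\tau_k/2)\beta_k+C\tau_k^{3/2}.$$

Summing over $k$ completes the proof. ∎

Let $I_k$ be the mutual information between the new state $S^{k+1}$ and the sample $\omega^{k+1}$.

**Lemma 2.** *If $\sigma>0$ and $S^0$ has a bounded density, then $\sum_{k<K}I_k\le C\big(1+\sum_{k<K}\tau_k\big)$ for all $K$.*

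**Proof.** Fix $k$ and the value of $\omega^{k+1}$, and write $\tau=\tau_k$. For $i\in\{0,1\}$, let $A_i$ be the set of states for which the indicator in $\tilde G^{k+1}$ equals $i$. Let $T_i$ be the map (3) with the indicator frozen at $i$. It factors as

$$
(x,z,u)\mapsto(x^+,z,u)\mapsto(x^+,z,u^+)\mapsto(x^+,z^+,u^+).
$$

For fixed $z$, the map $x\mapsto(1-\tau)x+\tau\,\mathrm{Proj}_X(x-z/c)$ multiplies distances by at least $1-\tau$, because the projection is monotone. The other two maps multiply one block by $1-b\tau$ or $1-a\tau$ and add a measurable function of the remaining blocks. Thus $T_i$ is injective, and Fubini's theorem gives $\mathrm{vol}(T_i^{-1}B)\le e^{C\tau}\mathrm{vol}(B)$ for Borel sets $B$.

If $S^k$ has density $q$, the conditional density of $S^{k+1}$ is therefore $q_0+q_1$, where $q_i$ vanishes outside $T_iA_i$ and $q_i\circ T_i\le e^{C\tau}q$. By induction, each of these densities is bounded and has bounded support. Their differential entropies $\mathcal H$ are thus finite. Pointwise,

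$$
(q_0+q_1)\log(q_0+q_1)\le q_0\log q_0+q_1\log q_1+(\log2)(q_0+q_1)\mathbb 1\{q_0q_1>0\}.
$$

Integrating and averaging over the sample, we obtain

$$
\mathcal H(S^{k+1}\mid\omega^{k+1})\ge\mathcal H(S^k)-C\tau-\mathbb P\{S^{k+1}\in T_0A_0\cap T_1A_1\}. \tag{6}
$$

Suppose that $(x,z,u)\in A_0$ and $(x',z',u')\in A_1$ have the same image. The $z$-update gives $\|z-z'\|\le C\tau$. The $x$-update then gives $\|x-x'\|\le C\tau^2$. The $u$-update gives $(1-b\tau)(u-u')=\langle\tilde J^{k+1},x-x'\rangle$, so $|u-u'|\le C\tau^2$. Since $u'\le\ell(x^+,D_1^{k+1})<u$, the event in (6) implies

$$
|u^k-\ell(x^{k+1},D_1^{k+1})|\le C\tau_k^2 .
$$

For $k\ge1$, the vectors $x^k,z^k$, and hence $x^{k+1}$, do not depend on $\zeta^k$. The number $u^k$ is affine in $\zeta^k$ with slope $b\sigma\tau_{k-1}$. The event therefore has probability at most $C\tau_k$. Enlarging $C$ covers $k=0$. Consequently,

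$$
I_k=\mathcal H(S^{k+1})-\mathcal H(S^{k+1}\mid\omega^{k+1})\le\mathcal H(S^{k+1})-\mathcal H(S^k)+C\tau_k .
$$

The entropies telescope. They are bounded above because the states are bounded. ∎

The effect of the kink is measured by the increments of a discrete local time, as in Tanaka's formula:

$$
L_k=(\phi_{k+1})_+-(\phi_k)_+-\chi_k(\phi_{k+1}-\phi_k)\ge0 .
$$

**Lemma 3.** *We have $\sum\mathbb EL_k<\infty$ in each of the following cases:*

*(i) $\sum\tau_k^{3/2}<\infty$, $\sigma>0$, and $S^0$ has a bounded density;*

*(ii) $\sum\tau_k^{4/3}<\infty$.*

**Proof.** (i) By convexity and (4),

$$
L_k\le(\chi_{k+1}-\chi_k)(\phi_{k+1}-\phi_k)=\tau_kw_k(\chi_{k+1}-\chi_k)-\tau_k\xi_{k+1}(\chi_{k+1}-\chi_k)+r_k .
$$

By (5), the sequence $\tau_kw_k$ has total variation at most $C$. Summation by parts thus bounds the partial sums of the first term. Since $\mathbb E[\xi_{k+1}\chi_k]=0$,

$$
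\sum\mathbb EL_k\le C+\sum\tau_k\big|\mathbb E[\bar\chi_{k+1}\xi_{k+1}]\big| .
$$

Replace $d^k$ by $d^{k+1}$ throughout $\xi_{k+1}$, including in $\bar v_k$. This changes $\xi_{k+1}$ by $O(\tau_k)$. It produces a bounded function $\Xi(S^{k+1},\omega^{k+1})$ such that $\mathbb E\,\Xi(S,\omega^{k+1})=0$ for every fixed $S$.

As $\bar\chi_{k+1}$ is a function of $S^{k+1}$, the product $\bar\chi_{k+1}\Xi$ has mean zero under the product of the laws of $S^{k+1}$ and $\omega^{k+1}$. By Pinsker's inequality, the joint law is within total variation distance $\sqrt{I_k/2}$ of this product law. Hence

$$
\tau_k\big|\mathbb E[\bar\chi_{k+1}\xi_{k+1}]\big|\le C\tau_k^2+C\tau_k\sqrt{I_k}\le C\tau_k^{3/2}+C\tau_k^{1/2}I_k .
$$

Lemma 2 and summation by parts give $\sum\tau_k^{1/2}I_k\le C(1+\sum\tau_k^{3/2})$.

(ii) Put $\delta_k=\tau_k^{1/3}$ and $\lambda_k=\min\{1,(w_k)_+/\delta_k\}$, and define

$$
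R_k(t)=\delta_k^2\big(1-e^{-t_+/\delta_k^2}\big),\qquad \Psi_k(t)=\lambda_kR_k(t)+(1-\lambda_k)R_k(-t).
$$

The function $\Psi_k(t)-t_+$ has a $\delta_k^{-2}$-Lipschitz derivative. Writing $\Psi_k'$ for the right derivative, we get

$$
L_k\le\Psi_k(\phi_{k+1})-\Psi_k(\phi_k)-\Psi_k'(\phi_k)(\phi_{k+1}-\phi_k)+C\tau_k^{4/3}.
$$

Since $-(1-\lambda_k)\le\Psi_k'\le\lambda_k$, the choice of $\lambda_k$ ensures that $\Psi_k'(\phi_k)w_k\ge-\delta_k$. By (4),

$$
\mathbb EL_k\le\mathbb E[\Psi_k(\phi_{k+1})-\Psi_k(\phi_k)]+C\tau_k^{4/3}+\mathbb E|r_k| .
$$

We have $0\le\Psi_k\le1$ and

$$\sup_t|\Psi_{k+1}(t)-\Psi_k(t)|\le\delta_k|w_{k+1}-w_k|+C(\delta_k-\delta_{k+1}).$$

These bounds are summable by (5) with $\alpha=1/3$. The terms containing $\Psi_k$ therefore telescope up to a bounded error. ∎

**Theorem 4.** *Assume (A1)–(A4) and one of the following conditions:*

*(i) $\sum\tau_k^{3/2}<\infty$ and $\sigma>0$;*

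*(ii) $\sum\tau_k^{4/3}<\infty$;*

*(iii) $\varkappa=0$.*

*Then, with probability 1, $F(x^k)$ converges, $u^k-h(x^k)\to0$, and all accumulation points of $\{x^k\}$ are stationary. This holds for Lebesgue-almost every $S^0$ in case (i), and for every $S^0$ in the other cases.*

**Proof.** In case (i), by Fubini's theorem, it suffices to take $S^0$ uniform on $X\times[-R,R]^{n+1}$ for an arbitrary integer $R$.

*Step 1: Descent up to the Local Time.* As in Ghadimi et al. (2020) and Gürbüzbalaban et al. (2020), we combine $f$ with the gap function

$$
\eta(x,z)=\min_{y\in X}\big\{\langle z,y-x\rangle+\tfrac c2\|y-x\|^2\big\}.
$$

With $d=d(x,z)$, its gradient is $(-z-cd,\,d)$, which is Lipschitz. The projection satisfies $\langle z,d\rangle+c\|d\|^2\le0$. For $\eta_k=\eta(x^k,z^k)$, these facts give

$$
\eta_{k+1}-\eta_k\ge a\tau_k\langle\tilde G^{k+1},d^k\rangle+ac\tau_k\|d^k\|^2-C\tau_k^2 .
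$$

Set $f_k=f(x^{k+1},u^k)$ and

$$G^{k+1}=\mathbb E[\tilde G^{k+1}\mid\mathcal F_k]=\mathbb E_D\big[(1+\varkappa(\chi_k-\bar\chi_k))\,g(x^{k+1},D)\big].$$

By (4) and the definition of $L_k$,

$$
f_{k+1}-f_k=\tau_k\langle G^{k+1},d^k\rangle+\varkappa\bar\chi_k\tau_k(be_k-\xi_{k+1})+\varkappa\bar L_k+r_k .
$$

The bounded sequence $W_k=af_k-\eta_k$ therefore satisfies

$$
W_{k+1}-W_k\le-ac\tau_k\|d^k\|^2+a\varkappa\big(b\tau_k|e_k|+\bar L_k\big)+\tau_kM_{k+1}+r_k,
$$

where the $M_{k+1}$ are bounded martingale differences. In all three cases, Lemmas 1 and 3 show that the last three terms form a.s. convergent series. Thus $W_k$ converges and $\sum\tau_k\|d^k\|^2<\infty$.

Since $\|d^{k+1}-d^k\|\le C\tau_k$, it follows that $d^k\to0$. Then $\eta_k\to0$, so $f_k$ converges. Together with $e_k\to0$, this proves the first two assertions.

*Step 2: The Accumulation Points.* Suppose that $(x^k,z^k)\to(x^*,z^*)$ along a subsequence. Then $d(x^*,z^*)=0$, which means that $-z^*\in N_X(x^*)$.

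Use $\chi_j$ in (2). At the point $x^{j+1}$, it attains the maximum within $|e_j|$. By (A2), for all $y$ in a neighborhood of $X$,

$$
F(y)\ge F(x^{j+1})-|e_j|+\langle G^{j+1},y-x^{j+1}\rangle-\tfrac\rho2\|y-x^{j+1}\|^2. \tag{7}
$$

The series $\sum\tau_j(\tilde G^{j+1}-G^{j+1})$ converges a.s. Hence

$$z^k=\sum_{j<k}\alpha_{kj}G^{j+1}+o(1),\qquad \alpha_{kj}=a\tau_j\prod_{j<i<k}(1-a\tau_i).$$

The total weight tends to one. The indices with $t_k-t_{j+1}\ge t$ carry weight at most $e^{-at}$. Since $d^j\to0$ and $e_j\to0$, we get $\sum_j\alpha_{kj}(\|x^{j+1}-x^k\|+|e_j|)\to0$. Averaging (7) and passing to the limit gives

$$F(y)\ge F(x^*)+\langle z^*,y-x^*\rangle-\tfrac\rho2\|y-x^*\|^2 .$$

Thus $z^*\in\partial F(x^*)$. ∎

## 4 A problem on which the method fails

In this section $\varkappa\in(0,1]$, $a,b,c>0$ and $\sigma\ge0$ are arbitrary. The stepsizes satisfy (A3) and

$$
\sum\tau_k^{3/2}=\infty,\qquad \frac1{\tau_{k+1}}-\frac1{\tau_k}\to0. \tag{8}
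$$

The second condition says that $\tau_k/\tau_{k+1}=1+o(\tau_k)$.

In our example, the sign changes of $u^k-h(x^k)$ turn two coordinates around a shrinking circle, always in the same direction. The rotation carries further coordinates along a closed fractal curve. A function $\psi$ oscillates along this curve although its gradient vanishes there. The oscillation drives a last coordinate back and forth through non-stationary points.

### 4.1 The losses

We use two classical results. By the theorem of Assouad (1983), a doubling metric space, equipped with the square root of its metric, has a bi-Lipschitz embedding into a Euclidean space. Applied to the circle, it gives an integer $N$ and a 1-periodic map $\gamma:\mathbb R\to\mathbb R^N$ with

$$
5|t-t'|^{1/2}\le\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/2}\qquad\text{for }|t-t'|\le\tfrac12 .
$$

By Whitney's extension theorem (Stein, 1970, Ch. VI, Thm. 4), a function on a compact set satisfying $|\psi(q)-\psi(q')|\le C\|q-q'\|^2$ has a bounded extension whose gradient is bounded, Lipschitz, and zero on that set. We thus obtain $\psi:\mathbb R^N\to\mathbb R$ with

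$$
\psi(\gamma(t))=3\cos2\pi t,\qquad\nabla\psi(\gamma(t))=0 .
$$

Let $\mu\le1/100$ be a positive number, fixed below. A *scale function* is a smooth $\epsilon:(-5,\infty)\to(0,1]$ such that

$$
2\epsilon^3\le-\epsilon'\le\mu\epsilon,\qquad|\epsilon''|\le\mu\epsilon,\qquad T(s):=\int_0^s\epsilon^2\to\infty\quad(s\to\infty). \tag{9}
$$

In particular, $\epsilon(s)\to0$. All constants below are uniform over scale functions, so we may choose $\epsilon$ last. Until $\mu$ is fixed, constants depend on it only where a subscript says so.

Let $\Gamma$ be the convolution of $\gamma\circ T$ with a fixed smooth probability kernel of sufficiently small support. The Hölder bound on $\gamma$ gives

$$\|\Gamma-\gamma\circ T\|\le\epsilon,\qquad\|\Gamma'\|+\|\Gamma''\|\le C\epsilon\qquad\text{on }(-4,\infty).$$

Put $B(s)=(\epsilon(s),\mu\Gamma(s))\in\mathbb R^{1+N}$. Then $\|B'\|+\|B''\|\le C\mu\epsilon$. We claim that

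$$
\|B(s')-B(s)\|\ge8\mu\epsilon(s)\qquad\text{whenever }s'\ge s+2\pi. \tag{10}
$$

If $T(s')-T(s)\ge1/2$, then $(\log\epsilon)'\le-2\epsilon^2$ gives $\epsilon(s')\le\epsilon(s)/2$, and the first coordinate proves (10). Otherwise, $4\epsilon(s)^2\le T(s')-T(s)<1/2$. In that case $\|\Gamma(s')-\Gamma(s)\|\ge10\epsilon(s)-2\epsilon(s)$, which also proves (10).

For $s>-4$ and $\nu\in\mathbb R^{1+N}$ with $\|\nu\|<4$, define

$$
P(s,\nu)=(r\cos s,\ r\sin s,\ q)\in\mathbb R^{N+2},\qquad\text{where }(r,q)=B(s)+\mu\epsilon(s)\nu .
$$

Since $r>0$, this is a local diffeomorphism. Two points with the same image have angles differing by a multiple of $2\pi$, so (10) shows that $P$ is injective. Its image $\mathcal T$ is a bounded open tube. On $\mathcal T$, the function $s$ is a branch of the polar angle, and $\nu=((r,q)-B(s))/(\mu\epsilon(s))$. Their derivatives of order $j=1,2$ are therefore $O_\mu(\epsilon^{-j})$.

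With $A=12/\varkappa$, consider on $\mathcal T$ the functions

$$
U=\tfrac12\epsilon(s)^2\big(\mu\|\nu\|^2-\sin2s\big),\qquad V=A\,\epsilon(s)^2\cos s .
$$

Multiply both by fixed smooth cutoffs in $s$ and in $\nu$, whose product is one on $\{s\ge-2,\|\nu\|\le2\}$ and zero outside $\{s\ge-3,\|\nu\|\le3\}$. Extend them by zero outside $\mathcal T$.

In $\mathcal T$, the derivatives of $U$ and $V$ of order $j=0,1,2$ are $O_\mu(\epsilon^{2-j})$. Their values and gradients tend to zero at $\partial\mathcal T$, because a sequence on which the cutoff is nonzero can approach $\partial\mathcal T$ only if $s\to\infty$. Since the Hessians are bounded, the extensions have Lipschitz gradients on $\mathbb R^{N+2}$.

Write $x=(p,y)\in\mathbb R^{N+2}\times\mathbb R$, and let $q$ be the last $N$ coordinates of $p$. Take $X=Q\times[-1,1]$, where the cube $Q$ contains the unit neighborhood of $\mathcal T$. Let $D$ be uniform on $\{-1,0,1\}$. For a small $\theta>0$, set

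$$
h(x)=\theta\Big[U(p)+\mu^2\big(y\,\psi(q/\mu)-\tfrac12y^2\big)\Big],\qquad \ell(x,i)=h(x)+i+\theta m_iV(p), \tag{11}
$$

where $m_0=1$ and $m_{\pm1}=-1/2$. The mean loss is indeed $h$. If $\theta|V|\le1$, then

$$
F=h+\frac\varkappa3+\frac{\varkappa\theta}6|V|. \tag{12}
$$

The sampled direction is $\tilde G^{k+1}=\nabla(h+\theta\lambda_kV)(x^{k+1})$. Here, with $D_j=D_j^{k+1}$,

$$
\lambda_k=m_{D_1}+\varkappa\,\mathbb 1\{\ell(x^{k+1},D_1)\ge u^k\}(m_{D_1}-m_{D_2}),\qquad|\lambda_k|\le\tfrac52 .
$$

It remains to fix $\mu$. For $|\lambda|\le5/2$ and $|y|\le1$, consider the field $Y=-\nabla_p(h/\theta+\lambda V)$ at points with $s\ge0$ and $\|\nu\|\le1$. There $\|q/\mu-\gamma(T(s))\|\le2\epsilon$, so $\nabla\psi(q/\mu)=O(\epsilon)$. The first term of $U$ equals $\|(r,q)-B(s)\|^2/(2\mu)$. In polar coordinates, the equation $\dot p=Y$ therefore reads

$$
(\dot r,\dot q)=-\epsilon\nu+O(\mu\epsilon),\qquad r^2\dot s=\epsilon^2\big(\cos2s+\lambda A\sin s+O(\mu)\big).
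$$

Using $r=\epsilon(1+O(\mu))$ and $B'=O(\mu\epsilon)$, we obtain

$$
\dot s=\cos2s+\lambda A\sin s+O(\mu),\qquad\dot\nu=-\nu/\mu+O(1). \tag{13}
$$

Fix $\mu$ so small that the two errors in (13) are at most $1/8$ and $1/(2\mu)$, respectively.

### 4.2 The trajectory

Write $z=(z_p,z_y)$. We follow the shifted point $\hat p^k=p^k-z_p^k/(ac)$, a standard device for momentum methods (see, e.g., Mai and Johansson, 2020).

**Lemma 5.** *For sufficiently small $\theta$, independent of the scale function, the following holds for every sequence of samples. If the conditions*

$$
\hat p^k=P(s_k,\nu_k),\qquad s_k\ge0,\qquad\|\nu_k\|\le1,\qquad\|z_p^k\|\le\sqrt\theta\,\epsilon(s_k) \tag{14}
$$

*hold for $k=0$, they hold for all $k$. Moreover, $\lfloor s_k/\pi\rfloor$ is nondecreasing, and*

$$
s_{k+1}-s_k=\frac{\theta\tau_k}c\big(\cos2s_k+\lambda_kA\sin s_k+\delta_k\big),\qquad|\delta_k|\le\tfrac14. \tag{15}
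$$

**Proof.** Assume (14) at step $k$, and write $\epsilon=\epsilon(s_k)$. By the bounds on $\nabla s$ and $\nabla\nu$, the tube contains a ball around $\hat p^k$ of radius proportional to $\epsilon$, on which these coordinates change by at most one.

For small $\theta$, the projection on $Q$ is inactive. Then (3) gives $\hat p^{k+1}=\hat p^k-\tau_k\tilde G_p^{k+1}/c$ and $\|p^{k+1}-\hat p^k\|=O(\sqrt\theta\epsilon)$. Take $(\lambda,y)=(\lambda_k,y^{k+1})$ in $Y$. This field is Lipschitz and $Y(\hat p^k)=O(\epsilon)$, so

$$
\hat p^{k+1}-\hat p^k=\frac{\theta\tau_k}c\big(Y(\hat p^k)+O(\sqrt\theta\epsilon)\big),\qquad\|\tilde G_p^{k+1}\|\le C\theta\epsilon .
$$

By Taylor's formula, the increments of $s$ and $\nu$ equal $\theta\tau_k/c$ times the expressions in (13), with additional errors $O(\sqrt\theta)$ in those expressions. For small $\theta$, this proves (15) and

$$
\|\nu_{k+1}\|\le\Big(1-\frac{\theta\tau_k}{c\mu}\Big)\|\nu_k\|+\frac{\theta\tau_k}{c\mu}\le1 .
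$$

Since $\epsilon(s_{k+1})\ge(1-C\theta\tau_k)\epsilon$, we also have

$$\|z_p^{k+1}\|\le(1-a\tau_k/2)\sqrt\theta\,\epsilon\le\sqrt\theta\,\epsilon(s_{k+1}).$$

Finally, the increment (15) is positive in a fixed neighborhood of $\pi\mathbb Z$, whatever the value of $\lambda_k$. For small $\theta$, each step is shorter than the radius of this neighborhood. Hence no multiple of $\pi$ is crossed backwards, and in particular $s_{k+1}\ge0$. ∎

Fix such a $\theta$. The rotation is driven by the process

$$
Z_0=0,\qquad Z_{k+1}=(1-b\tau_k)Z_k+b\tau_k(D_1^{k+1}+\sigma\zeta^{k+1}),
$$

which does not depend on the losses. As in Lemma 1, $Z_k\to0$ a.s. Given $C_1>0$ and $H\ge1$, call an integer $j\ge0$ *good* if

$$
\begin{aligned}
Z_k&<-C_1\sqrt{\tau_k}&&\text{whenever }(4j+1)H\le t_k<(4j+2)H,\\
Z_k&>C_1\sqrt{\tau_k}&&\text{whenever }(4j+3)H\le t_k<(4j+4)H .
\end{aligned}
$$

**Lemma 6.** *There is a constant $\alpha_0>0$ such that the good integers have lower density at least $\alpha_0$, a.s.*

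**Proof.** Let $k_j$ be the first index with $t_k\ge4jH$, and put $\hat Z_j=Z_{k_j}/\sqrt{\tau_{k_j}}$. For $k_j\le k\le k_{j+1}$, write

$$Z_k/\sqrt{\tau_k}=\varrho_{j,k}\hat Z_j+\Theta_{j,k},$$

where $\Theta_{j,k}$ collects the samples drawn after step $k_j$. By (8), the deterministic coefficient is $\varrho_{j,k}=e^{-b(t_k-t_{k_j})}(1+o(1))$, uniformly in $k$.

The processes $\Theta_{j,\cdot}$ are independent and have uniformly bounded variances. By the functional central limit theorem, their interpolations in the time $t_k-4jH$ converge in law in $C[0,4H]$. The limit is a nondegenerate Ornstein–Uhlenbeck process started at zero.

For large $j$, we have $|\hat Z_{j+1}|\le\varrho|\hat Z_j|+|\Theta_{j,k_{j+1}}|$ with a fixed $\varrho<1$. The strong law of large numbers then bounds the limiting averages of $|\hat Z_j|$ by a constant. Hence, for a deterministic $M$, the set $\{j:|\hat Z_j|\le M\}$ has lower density at least $1/2$, a.s.

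The Ornstein–Uhlenbeck law charges every nonempty open set of continuous paths starting at zero. In particular, it charges the paths that stay below $-C_1-2M$ on $[H,2H]$ and above $C_1+2M$ on $[3H,4H]$. Thus, for some $\alpha_0>0$ and all large $j$, we have $\mathbb P\{j\text{ is good}\mid\mathcal F_{k_j}\}\ge2\alpha_0$ on $\{|\hat Z_j|\le M\}$. The strong law for bounded martingale differences completes the proof. ∎

**Theorem 7.** *Let $\varkappa\in(0,1]$, $a,b,c>0$, $\sigma\ge0$ and $\beta\in(0,1)$, and assume (A3), (A4) and (8). There exist a box $X\subset\mathbb R^{N+3}$, three equally likely losses with Lipschitz gradients on a neighborhood of $X$, and a nonempty open set of initial states with the following property. From each of these states, with probability at least $1-\beta$, the sequence $\{x^k\}$ has a non-stationary accumulation point and $F(x^k)$ does not converge.*

**Proof.** We use the losses (11). The initial states are those satisfying (14) with strict inequalities, together with $|y^0|<1$, $|z_y^0|<1$ and $|u^0-h(x^0)|<1$.

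*Step 1: The Sign of the Noise Selects the Force.* Say that the run is *on schedule up to $k$* if $\epsilon(s_i)^2\le\sqrt{\tau_i}$ for all $i\le k$. Let $\Delta_k=u^k-h(x^k)-Z_k$. By Lemma 5, both $V(p^{k+1})$ and $\langle\nabla V(p^{k+1}),d_p^k\rangle$ are $O(\epsilon(s_k)^2)$. Since $\nabla h$ is Lipschitz, (3) and (11) give

$$
|\Delta_{k+1}|\le(1-b\tau_k)|\Delta_k|+C\tau_k\big(\epsilon(s_k)^2+\tau_k\big).
$$

Divide by $\sqrt{\tau_{k+1}}$ and use (8). It follows that $|\Delta_k|\le C\sqrt{\tau_k}$ while the run is on schedule. There is thus a constant $C_1$, independent of the scale function and the initial state, such that on schedule

$$
\big|\ell(x^{k+1},i)-u^k-(i-Z_k)\big|\le C_1\sqrt{\tau_k},\qquad i=-1,0,1 .
$$

Suppose also that $C_1\sqrt{\tau_k}<|Z_k|<1/2$. Then the data point $1$ is above the threshold and the point $-1$ is below it. The point $0$ is above it exactly when $Z_k<0$. Consequently,

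$$
A\,\mathbb E[\lambda_k\mid\mathcal F_k]=-2\,\mathrm{sign}\,Z_k. \tag{16}
$$

*Step 2: The Choice of the Scale Function.* Use this $C_1$ and $H=3+5c/\theta$ in Lemma 6. The martingale

$$\sum_k\tau_k\big(\lambda_k-\mathbb E[\lambda_k\mid\mathcal F_k]\big)A\sin s_k$$

has increments bounded by $5A\tau_k$. By Doob's maximal inequality, Lemma 6, and $Z_k\to0$, we can choose $k_0$ and $v,R>0$ so that the following statements hold together with probability at least $1-\beta$:

- after step $k_0$, the martingale oscillates by at most one, and $|Z_k|<1/2$;
- for every $k$, at least $vt_k-R$ good integers $j$ satisfy $t_{k_0}\le4jH$ and $4(j+1)H\le t_k$.

The numbers $k_0,v,R$ depend neither on the scale function nor on the initial state.

Let $\varphi$ interpolate linearly the values $\varphi(t_k)=-\frac12\log\tau_k$. It is nondecreasing. By (8), its slope tends to zero and $\int_0^\infty e^{-\varphi}=\infty$. Let $\tilde\varphi(s)$ be the average of $\varphi(\cdot/v)$ over $[s,s+1]$ against a fixed smooth probability kernel. Set

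$$
K(s)=e^{\tilde\varphi(s)}+4s,\qquad\epsilon(s)=K(s+R')^{-1/2},\qquad R'\ge R+5 .
$$

We have $K'\ge4$, $K'/K\to0$ and $K''/K\to0$. The differential inequalities in (9) therefore hold for large $R'$.

If the decreasing function $1/K$ were integrable, then $s/K(s)\to0$. This would give $K\sim e^{\tilde\varphi}$, contradicting $\int e^{-\tilde\varphi}=\infty$. Thus $\epsilon$ is a scale function. By construction,

$$
s\ge\max(0,\,vt_k-R)\quad\Longrightarrow\quad\epsilon(s)^2\le\sqrt{\tau_k}. \tag{17}
$$

From now on we work on the event described above.

*Step 3: The Rotation Never Stops.* The run is on schedule at $k=0$ by (17). Suppose that it is on schedule up to $k-1$, and take one of the good integers $j$ counted at step $k$. We claim that the iterations $i$ with $4jH\le t_i<4(j+1)H$ increase $\lfloor s/\pi\rfloor$.

If they do not, then $\sin s_i$ does not change sign during these iterations. On one of the two intervals in the definition of a good integer, (16) gives

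$$
\cos2s_i+A\,\mathbb E[\lambda_i\mid\mathcal F_i]\sin s_i=1-2\sin^2s_i+2|\sin s_i|\ge1 .
$$

By (15), $s$ increases on that interval by at least $\frac\theta c\big(\frac34(H-1)-1\big)>\pi$, a contradiction.

It follows that $s_k\ge vt_k-R$, so the run is on schedule up to $k$ by (17). By induction this holds for all $k$, and $s_k\to\infty$.

*Step 4: The Last Coordinate.* The sequence $T_k=T(\pi\lfloor s_k/\pi\rfloor)$ is nondecreasing and tends to infinity. It changes by $o(1)$ on time intervals of fixed length, because $s_k$ has bounded speed and $\epsilon(s_k)\to0$. By (14),

$$
\psi_k:=\psi(q^k/\mu)=3\cos2\pi T_k+o(1).
$$

The last coordinate obeys

$$
\begin{aligned}
y^{k+1}&=y^k+\tau_k\big(\mathrm{Proj}_{[-1,1]}(y^k-z_y^k/c)-y^k\big),\\
z_y^{k+1}&=(1-a\tau_k)z_y^k+a\tau_k\theta\mu^2(\psi_{k+1}-y^{k+1}).
\end{aligned}
$$

For a large integer $j$, let $k'$ and $k''$ be the first indices with $T_k\ge j-\frac12$ and $T_k\ge j$. On a time interval ending at $t_{k'}$, whose length tends to infinity with $j$, we have $\psi_k\le-2$ and hence $\psi_k-y^k\le-1$.

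After a bounded part of this interval, $z_y^k\le-\theta\mu^2/2$. From then on $y^k$ is nondecreasing, and its speed is bounded below while $y^k<1/2$. Therefore $y^{k'}\ge1/2$ and $z_y^{k'}\le0$. By symmetry, $y^{k''}\le-1/2$.

The recursions preserve the inequalities $y^k\ge1/2$ and $z_y^k\le0$ for as long as $\psi_k\le1/2$. Let $k^*\in(k',k'']$ be the first index with $y^k\le0$. Then $\psi_i>1/2$ for some $i\in(k',k^*]$. Since $\cos2\pi t$ increases on $[j-\frac12,j]$, we conclude that

$$
\psi_{k^*}\ge\tfrac12-o(1),\qquad y^{k^*}=o(1)\qquad(j\to\infty).
$$

Consider any accumulation point of these iterates. By (11) and (12), the $y$-component of every subgradient of $F$ there is at least $\theta\mu^2/2$. The $y$-component of every normal to $X$ is zero, because $y=0$. The point is therefore not stationary.

Finally, $U(p^k)\to0$ and $V(p^k)\to0$. Hence $F(x^{k^*})\to\varkappa/3$, whereas $F(x^{k'})\le\varkappa/3-\theta\mu^2+o(1)$. ∎

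Gürbüzbalaban et al. (2020) also suggest reusing $D_1^{k+1}$ in $\tilde J^{k+1}$ when the indicator vanishes. Theorem 7 covers this variant: $\tilde G^{k+1}$ is unchanged, and Step 1 only uses that $\tilde J^{k+1}$ is the gradient of one of the three losses. Theorem 4 does not cover it, because the reuse can bias $\tilde J^{k+1}$.

For the usual power schedules, the two theorems give the following answer.

**Corollary 8.** *Let $\tau_k=\tau_0(k+1)^{-\alpha}$ with $1/2<\alpha\le1$ and $\tau_0\max(1,a,b)<1$, and let $\sigma>0$. Consider the property that, for every problem satisfying (A1)–(A2) and almost every initial state, all accumulation points are a.s. stationary. For $\varkappa=0$, it holds for every such $\alpha$. For each $\varkappa\in(0,1]$, it holds if and only if $\alpha>2/3$.*

For $\sigma=0$ and $\varkappa>0$, we have proved failure when $\alpha\le2/3$, and convergence from every initial state when $\alpha>3/4$. We do not know whether the added noise and the exceptional null set can be removed in the range $2/3<\alpha\le3/4$.
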